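# A Short Proof of the State Bound for Non-Markovian Abstractions in General Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In General Reinforcement Learning (GRL), the environment may depend on the whole history of interaction. Majeed and Hutter showed that every such environment has an abstraction with at most $(1+3\gamma)A2^{A-1}\varepsilon^{-1}(1-\gamma)^{-2}$ states for which every optimal policy of every surrogate MDP is $\varepsilon/(1-\gamma)$-optimal. Here $A$ is the number of actions and $\gamma$ is the discount factor. We derive this theorem, with the same constant, from one telescoping identity. The identity shows that the surrogate never chooses a bad action, and also that a policy without bad actions is near-optimal. It replaces the four lemmas of the original proof and the external result with which that proof ends. The bound for binarized actions follows as well, with $\log^2 A$ in place of $\log^3 A$.

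## 1 Introduction

Planning algorithms in Reinforcement Learning (RL) usually expect a finite Markov Decision Process (MDP). An agent in General Reinforcement Learning (GRL) has only an ever-growing history. It can group histories into finitely many states, average the dynamics within each group, and solve the resulting *surrogate* MDP. The grouped process need not be Markovian, so the surrogate may predict poorly. Nevertheless, some grouping makes its decisions near-optimal, with a number of states that does not depend on the environment. This work gives a short explanation of that fact.

**Related Work.** The first bound of this kind is due to Hutter [Hut16], whose Extreme State Aggregation (ESA) discretizes the optimal value of every action. For $A$ actions, discount factor $\gamma$ and tolerance $\varepsilon$, it uses $\big(O(\varepsilon^{-1}(1-\gamma)^{-2})\big)^A$ states. Majeed and Hutter reduced this number first by binarizing the actions [MH20], and then by introducing VADP abstractions [MH21]. These record the approximate optimal value, an optimal action, and the set of near-optimal actions. They need

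$$O\big(\varepsilon^{-1}(1-\gamma)^{-2}A2^A\big)\qquad\text{and}\qquad O\big(\varepsilon^{-1}(1-\gamma)^{-2}\log^3A\big)$$

states, without and with binarization respectively.

The only earlier proof of these two bounds that we know is the one in [MH21]. It exchanges a maximum and a minimum (their Lemma 5) to estimate an averaged action-value function (Lemma 6). It compares that function with the solution of the surrogate by a contraction argument (Lemma 7), excludes bad actions (Lemma 8), and finishes with a result from [Hut16]. Comparing two optimal value functions is also the usual route for aggregated MDPs [TV96, AHL16, LB25]. We skip this comparison and compute the return of an arbitrary policy directly.

The ingredients are known. The abstraction is that of [MH21], up to rounding. Reading an aggregated problem as the original one with random moves between steps goes back at least to Gordon [Gor95]; see also [Ber18]. Without those moves, our identity is the performance difference lemma [KL02], which is the same telescoping sum that underlies reward shaping [NHR99]. Other telescoping bounds have been applied to abstractions of histories in [ML26]. Our contribution is the observation that one such identity carries the whole proof, together with the improved binarized bound.

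**Notation.** Juxtaposition denotes concatenation, and a prime marks a successor. We write $\mathbb E$ for expectation and $\psi^{-1}(s)$ for the full preimage of $s$. Sums over $t$ run over $t=0,1,2,\dots$

**Paper Structure.** Section 2 sets up the problem and recalls the theorem. Section 3 proves it (Theorem 6) and then treats binarization (Theorem 7). Section 4 concludes.

## 2 Problem Setup

We work in the setting of [MH21]. We assume only two textbook facts [Put94, Chapter 6]: the Bellman equation (1), and the description of optimal policies that follows Definition 1.

**General Reinforcement Learning.** Let $\mathcal A$ be a set of $A<\infty$ actions and $\mathcal E$ a countable set of percepts. The set of histories is $\mathcal H:=\bigcup_{n\ge0}(\mathcal E\times\mathcal A)^n\times\mathcal E$. Action $a$ at history $h$ earns an expected reward $r(ha)\in[0,1]$ and leads to $h'=hae'$, where $e'\sim\mu(\cdot\mid ha)$. The environment $\mu$ is arbitrary.

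Fix $\gamma\in[0,1)$. Let $V^\pi(h)$ be the expected $\gamma$-discounted sum of rewards of a policy $\pi$ from $h$, and let $V^*:=\sup_\pi V^\pi$. A policy is *$\eta$-optimal* if $V^\pi(h)\ge V^*(h)-\eta$ for all $h$. The Bellman optimality equation reads

$$V^*(h)=\max_aQ^*(ha),\qquad Q^*(ha):=r(ha)+\gamma\sum_{e'}\mu(e'\mid ha)V^*(hae').\tag{1}$$

The *gap* of an action is $g(ha):=V^*(h)-Q^*(ha)$. Since rewards lie in $[0,1]$,

$$0\le g(ha)\le V^*(h)\le\frac1{1-\gamma}.\tag{2}$$

Let $\pi^*(h)$ be the first action of gap zero in some fixed order, and let $\mathcal A_\varepsilon(h):=\{a: g(ha)\le\varepsilon\}$.

**Abstractions of GRL.** An abstraction is a map $\psi$ from $\mathcal H$ onto a finite set of $S$ states. We call $\psi^{-1}(s)$ the *cell* of the state $s$. No Markov property is required.

**Planning with Surrogate MDP.** A surrogate averages the environment over each cell.

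**Definition 1 (Surrogate MDP).** For every state $s$ and action $a$, let $B(\cdot\mid sa)$ be any probability distribution on the cell of $s$. The associated surrogate MDP has discount factor $\gamma$, and its rewards and transitions are

$$\bar r(sa):=\sum_hB(h\mid sa)\,r(ha),\qquad \bar\mu(s'\mid sa):=\sum_hB(h\mid sa)\sum_{e':\,\psi(hae')=s'}\mu(e'\mid ha).$$

The distribution $B$ may depend on the action and may mix histories of different lengths. This covers all the time-weighted surrogates of [MH21].

Let $q^*(sa)$ be the largest expected discounted reward attainable in the surrogate from $s$ when the first action is $a$. An optimal policy $\bar\pi$ of the surrogate, possibly randomized, plays at $s$ only actions that maximize $q^*(s\,\cdot)$. It acts in the original environment through its *uplift* $h\mapsto\bar\pi(\psi(h))$.

**Extreme State Aggregation.** ESA asks how many states suffice for all these uplifts to be near-optimal. The following answer is the result we reprove.

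**Theorem 2 ([MH21, Theorem 10]).** *Given an environment and $\varepsilon>0$, one can find an abstraction with*

$$S\le\frac{(1+3\gamma)A2^{A-1}}{\varepsilon(1-\gamma)^2}$$

*such that every optimal policy of every surrogate MDP has an $\frac{\varepsilon}{1-\gamma}$-optimal uplift.*

An abstraction has at least one state, so any bound on $S$ that falls below $1$ is to be read as $1$. For $\varepsilon\ge1$ every policy is $\frac{\varepsilon}{1-\gamma}$-optimal and one state suffices. From now on, $0<\varepsilon<1$.

## 3 Simplified Proof of the Upper Bound

We use the abstraction of [MH21] with a slightly different rounding.

**Definition 3 (Extreme Abstraction).** Let $\delta:=\frac{1-\gamma}{1+3\gamma}\,\varepsilon$ and

$$\psi_\varepsilon(h):=\Big(\max\{1,\lfloor V^*(h)/\delta\rfloor\},\ \pi^*(h),\ \mathcal A_\varepsilon(h)\Big).$$

The value bins are thus $[0,2\delta),[2\delta,3\delta),[3\delta,4\delta),\dots$ The first bin is wider only so that rounding costs no extra states.

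The idea is to treat the environment and its surrogates as processes of one kind. A *run* is a random sequence $(h_t,a_t,h'_t)_{t\ge0}$ in which, given everything up to $h_t$ and $a_t$, the successor is $h'_t=h_ta_te'$ with $e'\sim\mu(\cdot\mid h_ta_t)$. Its *return* is $\mathbb E\sum_t\gamma^tr(h_ta_t)$. We need two kinds of runs.

- **True runs.** Start at $h_0=h$, follow a policy $\pi$, and continue from $h_{t+1}=h'_t$. The return is $V^\pi(h)$.
- **Surrogate runs.** Start at a state $s_0$. At $s_t$, let a policy of the surrogate choose $a_t$. Draw $h_t\sim B(\cdot\mid s_ta_t)$, draw its successor $h'_t$, and put $s_{t+1}:=\psi(h'_t)$. By Definition 1 this simulates the surrogate, so the return is the value of that policy in the surrogate.

In a surrogate run, the history jumps from $h'_t$ to $h_{t+1}$ between steps. Both lie in the cell of $s_{t+1}$, so *a jump never leaves its cell*.

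**Lemma 4 (Return of a run).** *The return of every run equals*

$$\mathbb E\Big[V^*(h_0)-\sum_t\gamma^tg(h_ta_t)+J\Big],\qquad\text{where}\quad J:=\sum_t\gamma^{t+1}\big(V^*(h_{t+1})-V^*(h'_t)\big).\tag{3}$$

*Proof.* By (1) and the definition of the gap,

$$\mathbb E\,r(h_ta_t)=\mathbb E\big[V^*(h_t)-g(h_ta_t)-\gamma V^*(h'_t)\big].$$

Multiply by $\gamma^t$ and sum over $t$, pairing the last term of step $t$ with the first term of step $t+1$. All series converge absolutely by (2). ∎

In words, the return is the initial value, minus the gaps incurred, plus what is gained in the jumps. We apply this to three runs.

**Theorem 5.** *Every optimal policy of every surrogate MDP of $\psi_\varepsilon$ has an $\frac{\varepsilon}{1-\gamma}$-optimal uplift.*

*Proof.* A jump changes $V^*$ by at most $2\delta$. Hence every surrogate run has

$$|J|\le c:=\frac{2\gamma\delta}{1-\gamma},$$

and the choice of $\delta$ gives $\varepsilon=\delta+2c$.

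Let $s=(k,a,G)$ be a state and let $b\notin G$ be an action. Every $h$ in the cell of $s$ satisfies $V^*(h)\ge g(hb)>\varepsilon\ge\delta$, and therefore $k\delta\le V^*(h)<(k+1)\delta$. Applying (3) to surrogate runs from $s$ gives

$$q^*(sb)\overset{(a)}{<}(k+1)\delta-\varepsilon+c\;=\;k\delta-c\overset{(b)}{\le}q^*(sa).\tag{4}$$

Here $(a)$ holds because a run that begins with $b$ incurs a first gap larger than $\varepsilon$, and its later gaps are nonnegative. For $(b)$, use the policy that always plays the action stored in the second coordinate of the current state. It begins with $a$, and all its gaps vanish because $a_t=\pi^*(h_t)$.

By (4), an optimal policy of the surrogate never plays $b$ at $s$. Its uplift $\pi$ therefore plays only actions of gap at most $\varepsilon$. A true run has $J=0$, so (3) gives, for every $h$,

$$V^\pi(h)\ge V^*(h)-\sum_t\gamma^t\varepsilon=V^*(h)-\frac{\varepsilon}{1-\gamma}.\qquad∎$$

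It remains to count the states.

**Theorem 6.** *The abstraction $\psi_\varepsilon$ has*

$$S\le\left\lfloor\frac{1+3\gamma}{\varepsilon(1-\gamma)^2}\right\rfloor A\,2^{A-1}$$

*states. Together with Theorem 5, this proves Theorem 2.*

*Proof.* Let $M\ge1$ be any upper bound on $V^*$. Since $\delta<1$, the first coordinate of $\psi_\varepsilon$ lies in $\{1,\dots,\lfloor M/\delta\rfloor\}$. The second is one of $A$ actions. The third is one of the $2^{A-1}$ sets that contain this action. Thus

$$S\le\lfloor M/\delta\rfloor\,A\,2^{A-1}.\tag{5}$$

Take $M=1/(1-\gamma)$. ∎

*Remark.* The argument also covers every VADP abstraction. Suppose that on each cell $V^*$ varies by at most some $\delta$, while $\pi^*$ and $\mathcal A_\varepsilon$ are constant. Then (4) applies with $c=\gamma\delta/(1-\gamma)$ and with $k\delta$ replaced by the infimum of $V^*$ on the cell. Its middle equality becomes "$\le$" whenever $\varepsilon\ge\frac{1+\gamma}{1-\gamma}\delta$. This contains [MH21, Theorem 9], where $\varepsilon=\frac{1+3\gamma}{1-\gamma}\delta$.

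We now turn to binarization [MH20]. Let $A\ge2$ and $\gamma>0$, and put $d:=\lceil\log_2A\rceil$ and $\lambda:=\gamma^{1/d}$. Pad $\mathcal A$ with labelled copies of actions and identify it with $\{0,1\}^d$.

The *binarized environment* has two actions and discount factor $\lambda$, and it reads bits in blocks of length $d$. Each of the first $d-1$ bits of a block earns reward $0$ and a filler percept with no effect on the future. The last bit executes the action spelled by the block and returns its reward and percept. Every binary policy induces a policy of the original environment. Conversely, every original policy arises in this way, by sampling its actions one bit at a time.

**Theorem 7.** *The binarized environment has an abstraction with*

$$S\le\frac{16\lceil\log_2A\rceil^2}{\gamma\,\varepsilon(1-\gamma)^2}$$

*such that every optimal policy of every surrogate MDP induces an $\frac{\varepsilon}{1-\gamma}$-optimal policy of the original environment. In particular, $S\le17\lceil\log_2A\rceil^2\varepsilon^{-1}(1-\gamma)^{-2}$ whenever $\gamma\ge16/17$.*

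*Proof.* We use the inequality $1-\gamma=1-\lambda^d\le d(1-\lambda)$ twice.

Apply Definition 3 to the binarized environment with tolerance $\tilde\varepsilon:=\gamma\varepsilon/d$. By Theorem 5, the uplift of any optimal surrogate policy loses at most

$$\frac{\tilde\varepsilon}{1-\lambda}\le\frac{\gamma\varepsilon}{1-\gamma}$$

in that environment. Seen from the start of a block, the reward of original step $t$ has weight $\lambda^{td+d-1}=\lambda^{d-1}\gamma^t$. So at the start of a block, all policy values, and hence also the optimal value, are $\lambda^{d-1}$ times the original ones. Since $\lambda^{d-1}\ge\gamma$, the loss in the original environment is at most $\varepsilon/(1-\gamma)$.

Rewards arrive only once in $d$ steps, so every binarized value is at most $M:=\sum_t\lambda^{dt}=1/(1-\gamma)$. The bin width is

$$\tilde\delta=\frac{1-\lambda}{1+3\lambda}\,\tilde\varepsilon\ge\frac{\gamma\varepsilon(1-\gamma)}{4d^2}.$$

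With two actions, (5) gives $S\le4M/\tilde\delta\le16d^2/\big(\gamma\varepsilon(1-\gamma)^2\big)$. ∎

This implies [MH21, Theorem 11], which has $(d+1-\gamma)^3$ in place of $d^2$. The factor $d$ is saved by bounding the binarized values by $1/(1-\gamma)$ instead of $1/(1-\lambda)$.

## 4 Conclusions

A surrogate MDP is the true environment with a jump inside the current cell after each step. When the optimal value is nearly constant on cells, all the jumps together cannot compensate for one action of gap larger than $\varepsilon$. This gives the state bound of [MH21] for every surrogate and every optimal policy.

Theorem 7 also shows that the $\log^3A$ dependence, which [MH21] suggested might be optimal, can be lowered to $\log^2A$. We have not addressed lower bounds, and we do not know whether $\log^2A$ is optimal.
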